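\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}

\title[Parameters in SDP formulations of sums of ratios]{Exact SDP formulations of sums of $r$ SOS-convex semi-algebraic ratios can require $r-1$ parameters}
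\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang, Jiao and Lee showed that, under constraint qualifications, a fractional program with SOS-convex semi-algebraic data has an exact parameter-free semidefinite programming (SDP) formulation. We determine how far this extends to sums of $r$ ratios. We consider exact formulations by linear matrix inequalities of any fixed size that are affine in the numerator coefficients and semi-algebraic in the parameters. Under the Slater condition, $r-1$ parameters suffice. For every $r\geq2$, we construct two families for which fewer do not. One consists of linear ratios over a compact spectrahedron. The other has polynomial data of degree at most eight on a box in $\R^r$. The same method shows that the cone of non-negative polynomials in $n\ge2$ variables needs exactly $n-2$ parameters in degree four, and exactly $n-1$ in every higher even degree.
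\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

This paper concerns the sum-of-ratios problem
\begin{equation}\label{SR}
\inf_{x\in K}\ \sum_{i=1}^r\frac{f_i(x)}{g_i(x)},
\end{equation}
where $K\subseteq\R^n$ is convex, each $f_i$ is convex and non-negative on $K$, and each $g_i$ is concave and positive on $K$.

For $r=1$, Dinkelbach's method \cite{Dinkelbach} replaces \eqref{SR} by convex problems that depend on one parameter. The transformation of Charnes and Cooper \cite{CC}, extended to nonlinear data by Schaible \cite{Schaible}, avoids this parameter. Yang, Jiao and Lee \cite{YJL} obtained a semidefinite counterpart for the SOS-convex semi-algebraic functions of Chieu et al.\ \cite{Chieu}. Under constraint qualifications, the optimal value is that of a single SDP problem, in which the polynomial part of the numerator appears affinely.

For $r\geq2$, the classical methods search over a space of parameters; see, e.g., \cite{AL,Benson}. Freund and Jarre \cite{FJ} reduced the minimization of a convex function plus $r-1$ ratios to a search in dimension $r-1$. The problem is NP-hard already for $r=2$ \cite{FJ,Matsui}; see \cite{HLT} for the consequences for convexification. However, NP-hardness does not exclude large formulations, and it does not distinguish two ratios from twenty. Moreover, SDP can absorb a nonconvex search: a polynomial in one variable is minimized by a single SDP problem. We therefore ask how many parameters remain necessary when SDP problems of any size are allowed.

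The closest lower bounds in the literature concern formulations without parameters. Scheiderer \cite{Sch18} disproved the Helton--Nie conjecture. In particular, he showed that the cone of non-negative polynomials is not SDP representable unless it equals the cone of sums of squares. Fawzi \cite{Fawzi} recast the argument in terms of semi-algebraic functions and applied it to separable states. Bodirsky, Kummer and Thom \cite{BKT} treated the copositive cone. They also allow universal quantifiers, but only over variables that enter the matrix inequalities affinely. The parameters considered here may multiply both the data and the unknowns. With enough of them, every closed convex semi-algebraic set can be described, so the issue is their number.

Definition~\ref{def:param} makes this precise. We allow linear matrix inequalities (LMIs) of any fixed size that are affine in the varying data and semi-algebraic in the parameters. Some parameters may be optimized, and the others are then swept over. In this model we prove the following.
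\begin{itemize}
\item[(i)] With SOS-convex semi-algebraic data and the Slater condition, the problem \eqref{SR} has an exact formulation with $r-1$ parameters (Theorem~\ref{thm:upper}). This part combines the ideas of \cite{FJ} and \cite{YJL}.
\item[(ii)] For every $r\geq2$, the number $r-1$ cannot be lowered. This holds for linear ratios over a compact spectrahedron, even if only one linear term varies (Theorem~\ref{thm:linear}). It also holds for
\[
\min_{x\in[1,2]^r}\Big\{h(x)+\sum_{i=1}^{r-1}\frac{x_i-1}{x_i}\Big\},
\]
where $h$ ranges over the non-negative SOS-convex polynomials of degree at most eight (Theorem~\ref{thm:box}).
\item[(iii)] For $n\geq2$, the cone of non-negative polynomials of degree at most $2d$ in $n$ variables needs exactly $n-2$ parameters if $d=2$, and exactly $n-1$ if $d\geq3$ (Theorem~\ref{thm:cone}). Scheiderer's theorem decides when this number is positive; we find its value.
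\end{itemize}
Thus, in this model, the parameter-free approach of \cite{YJL} does not extend to two ratios, and each further ratio costs exactly one parameter in the worst case. All the lower bounds come from one obstruction, Theorem~\ref{thm:obstruction}.

Section~\ref{sec:2} collects the tools. Section~\ref{sec:3} contains the upper bound, the lower bounds and two examples. Section~\ref{sec:4} concludes.

\section{Notation and preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. The notation $X\succeq0$ means that $X$ is symmetric and positive semidefinite.

\subsection{Convex analysis}
The closure and the affine hull of a set $S$ are $\cl S$ and $\aff S$. A \emph{spectrahedron} is the solution set of an LMI. A set is \emph{SDP representable} if it is a linear image of a spectrahedron. We need two standard forms of duality.

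\begin{lemma}[{see \cite[Chapter 3]{GL}}]\label{lem:sip}
Let $\mathcal P$ be a set of affine functions on $\R^q$ that contains the constant $1$. Suppose that $S=\{w:\varphi(w)\geq0\ \forall\varphi\in\mathcal P\}$ is nonempty. Then every affine function that is non-negative on $S$ lies in the closed convex cone generated by $\mathcal P$.
\end{lemma}

The second one underlies the factorization theorem of \cite{GPT}.

\begin{lemma}\label{lem:sdp}
Let $\cA$ be an affine map from a finite-dimensional affine space to the symmetric $t\times t$ matrices, having the constant $1$ as a diagonal block. Let $\varphi$ be an affine function that is non-negative on $S=\{s:\cA(s)\succeq0\}\neq\emptyset$. Then there is $R\in\R^{t\times t}$ with $\varphi(s)=\tr(R^T\cA(s)R)$ for all $s\in S$.
\end{lemma}

\begin{proof}
Take $\hat s$ in the relative interior of $S$. Then $\ker\cA(\hat s)\subseteq\ker\cA(s)$ for $s\in S$, and hence for $s\in\aff S$. On $\aff S$, the compression of $\cA$ to the range of $\cA(\hat s)$ is therefore a strictly feasible LMI that defines $S$. SDP duality gives $Y\succeq0$ and $\beta\geq0$ with $\varphi=\beta+\tr(Y\cA)$ on $\aff S$. Use the constant block to absorb $\beta$ into $Y$, and write $Y=RR^T$.
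\end{proof}

\subsection{Real polynomials}
Let $\R[x]_d$ be the space of polynomials of degree at most $d$. Let $P_{n,2d}$ be the cone of non-negative polynomials of degree at most $2d$ in $n$ variables, and let $\Sigma_{n,2d}$ be its subcone of sums of squares (SOS). The cone $\Sigma_{n,2d}$ is closed and SDP representable. By Hilbert's theorem \cite{Hilbert}, the two cones agree exactly when $n=1$, $d=1$ or $(n,d)=(2,2)$.

For $y=(y_\alpha)_{|\alpha|\leq2d}$, put $L_y(\sum h_\alpha x^\alpha)=\sum h_\alpha y_\alpha$. The moment matrix $\mathrm M_d(y)$ is the matrix of the form $(g,g')\mapsto L_y(gg')$ on $\R[x]_d$ in the monomial basis.

A polynomial $h$ is \emph{SOS-convex} if its Hessian form $v^T\nabla^2h(x)v$ is SOS in $(x,v)$. This property is preserved by non-negative combinations and affine substitutions.

\begin{lemma}\label{lem:HN}
A non-negative SOS-convex polynomial is SOS.
\end{lemma}

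Indeed, such a polynomial attains its minimum \cite{BK}, and it is SOS after the minimum is subtracted \cite[Lemma 8]{HN}.

\begin{definition}[\cite{Chieu}]\label{def:sa}
A function $f$ on $\R^n$ is \emph{SOS-convex semi-algebraic} if
\[
f(x)=\sup_{y\in\Omega}\Big\{h_0(x)+\sum_jy_jh_j(x)\Big\},\qquad
\Omega=\Big\{y:\exists z,\ A_0+\sum_jy_jA_j+\sum_lz_lB_l\succeq0\Big\},
\]
where $\Omega$ is nonempty and compact, the $h_j$ are polynomials, and $h_0+\sum_jy_jh_j$ is SOS-convex for every $y\in\Omega$.
\end{definition}

Lemma~\ref{lem:HN} fails once a concave quadratic term in one variable is allowed. The example below starts from a Motzkin-type polynomial of the kind studied in \cite{Rez89}.

\begin{lemma}\label{lem:poly}
There are $p\in P_{2,8}\setminus\Sigma_{2,8}$ and $M>0$ such that $p+Mx_1^2$ is SOS-convex.
\end{lemma}

\begin{proof}
Let $p_0=x_1^4x_2^2+x_1^2x_2^4-6x_1x_2+4$. It is non-negative by the inequality of arithmetic and geometric means. Suppose that it is SOS. By the Newton polytope theorem \cite[Theorem 1]{Rez78},
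\[
p_0=\sum_i(a_i+b_ix_1x_2+c_ix_1^2x_2+d_ix_1x_2^2)^2 .
\]
The coefficients of $x_1^2x_2^2$ and $x_1x_2$ give $\sum b_i^2=0$ and $2\sum a_ib_i=-6$, which is impossible.

Put $\varrho=x_1^2+x_2^2$ and $p=p_0+\eta(\varrho^4+x_2^2)$. Since $\Sigma_{2,8}$ is closed, we can fix $\eta>0$ so small that $p$ is not SOS. The Hessian form of $p+Mx_1^2$ equals
\begin{align*}
&(12x_1^2x_2^2+2x_2^4)v_1^2+(2x_1^4+12x_1^2x_2^2)v_2^2+48\eta\varrho^2(x_1v_1+x_2v_2)^2\\
&\quad+\frac8\eta(x_1v_1+\eta x_2\varrho v_2)^2+\frac2\eta(3v_1-\eta v_2)^2+8\eta x_1^2\varrho^2v_2^2+8\eta(\varrho^3-x_1^6)v_1^2\\
&\quad+\Big(8\eta x_1^6-\frac8\eta x_1^2-\frac{18}\eta+2M\Big)v_1^2 .
\end{align*}
All terms in the first two lines are SOS. For large $M$, the last bracket is a non-negative univariate polynomial, so it is SOS too.
\end{proof}

\subsection{Semi-algebraic and analytic families}
We use the following facts; see \cite{BCR,vdD}. Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic function on an open set satisfies a nontrivial polynomial equation, and it is continuous outside the zero set of a nonzero polynomial.

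Below, $U$ is an open ball in a Euclidean space. \emph{Shrinking} means replacing $U$ by an open ball inside it, possibly with another center, and decreasing $\eps_0$ or $\delta_0$. The first lemma is a generic form of Puiseux's theorem with parameters; compare \cite{Paw}.

\begin{lemma}\label{lem:puiseux}
Let finitely many semi-algebraic functions $\psi$ on $U\times(0,\eps_0)$ be given. After shrinking, there are integers $e,N\geq1$ and $\delta_0>0$ such that each function $\delta^N\psi(\xi,\delta^e)$, $\delta>0$, extends analytically to $U\times(-\delta_0,\delta_0)$.
\end{lemma}

\begin{proof}
It suffices to treat one function. Let $Q(\xi,\eps,Y)\neq0$ be a square-free polynomial that vanishes on the graph of $\psi$. Multiply its leading coefficient in $Y$, its discriminant in $Y$, and a nonzero polynomial that vanishes at the discontinuities of $\psi$. Write the product as $\eps^\mu H(\xi,\eps)$ with $H(\cdot,0)\not\equiv0$. Choose $\xi_0\in U$ with $H(\xi_0,0)\ne0$.

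On a small complex polydisc around $(\xi_0,0)$, the roots of $Q$ form an unramified covering of the part where $\eps\neq0$. The substitution $\eps=\delta^e$, with $e=(\deg_YQ)!$, makes them single-valued. They are bounded by a power of $1/|\delta|$, so they extend holomorphically after multiplication by some $\delta^N$. By continuity, $\psi(\xi,\delta^e)$ agrees with one of these roots for real $\xi$ and $\delta>0$.
\end{proof}

The level sets of an analytic family of maps have limits, even if the rank drops at $\delta=0$.

\begin{lemma}\label{lem:foliation}
Let $\omega$ be an analytic map on $U\times(-\delta_0,\delta_0)$ such that $D_\xi\omega$ has rank at most $k$ for $\delta>0$. After shrinking and renumbering the coordinates of $\xi$, there are $\rho\leq k$ and commuting vector fields
\[
X_i=\partial_i+\sum_{l\leq\rho}c_{il}(\xi,\delta)\partial_l,\qquad i>\rho,
\]
that are analytic on $U\times(-\delta_0,\delta_0)$ and span $\ker D_\xi\omega$ for $\delta>0$.
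\end{lemma}

\begin{proof}
Let $\rho$ be the largest size of a minor of $D_\xi\omega$ that is not identically zero. Among the minors of this size, choose one, $\Delta$, that vanishes to the least order in $\delta$. After shrinking, $\Delta$ is a power of $\delta$ times a nowhere vanishing function. We may assume that it uses the first $\rho$ columns.

For $\delta>0$, Cramer's rule gives a basis of the kernel of the stated form. Each $c_{il}$ is, up to sign, a minor of size $\rho$ divided by $\Delta$. Hence it is analytic across $\delta=0$. For $\delta>0$, the bracket $[X_i,X_j]$ lies both in the kernel and in the span of $\partial_1,\ldots,\partial_\rho$, so it is zero. By analyticity it is zero for all $\delta$.
\end{proof}

For each $\delta$, including $\delta=0$, these fields define a foliation $\cF_\delta$ of $U$ of codimension $\rho$. Given $\xi_0\in U$, let $\chi(s,\delta)$ be the image of $\xi_0$ under the time-one flow of $\sum_is_iX_i$. We call $\chi$ the \emph{leaf map} at $\xi_0$. It is analytic near $(0,0)$, and $\chi(\cdot,\delta)$ parametrizes the leaf of $\cF_\delta$ near $\chi(0,\delta)=\xi_0$. The coordinates of $\chi(s,\delta)-\xi_0$ with indices $i>\rho$ are the $s_i$. For $\delta>0$, the map $\omega(\cdot,\delta)$ is constant on this leaf.

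Next we show that bounded limits of rescaled analytic functions are polynomials.

\begin{lemma}\label{lem:limit}
Let $b_1,\ldots,b_J$ be analytic near $(0,0)\in\R^q\times\R$, and let $e\geq1$ be an integer. For $\delta$ in a sequence decreasing to $0$, let $G_\delta$ be a real linear combination of the functions $s\mapsto b_i(\delta^es,\delta)$, with coefficients that may depend on $\delta$. Suppose that, for each $s\in\R^q$, $G_\delta(s)$ stays bounded as $\delta\to0$. Then a subsequence converges to a polynomial, uniformly on bounded sets.
\end{lemma}

\begin{proof}
Put $\beta_i(s,\delta)=b_i(\delta^es,\delta)$. This is a power series in $\delta$ whose coefficients are polynomials in $s$. On each bounded set of points $s$, it is analytic for small $|\delta|$. We may assume that not all $\beta_i$ vanish.

Consider the determinants $\det\big(\beta_{i_j}(s_l,\delta)\big)_{j,l=1}^\rho$, for all choices of indices $i_j$ and points $s_l\in\R^q$, as germs at $\delta=0$. Take the largest $\rho$ for which one of them is nonzero. Among those of this size, choose one, $\Delta(\delta)$, that vanishes to the least order.

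Let $\Delta_l(s,\delta)$ be obtained from $\Delta$ by replacing $s_l$ with $s$. By the choice of $\Delta$, the quotient $E_l=\Delta_l/\Delta$ is analytic across $\delta=0$, and $E_l(\cdot,0)$ is a polynomial. The determinants of size $\rho+1$ vanish, which gives $\beta_i(s,\delta)=\sum_l\beta_i(s_l,\delta)E_l(s,\delta)$ for all $i$. Therefore, on each bounded set and for small $\delta$,
\[
G_\delta(s)=\sum_{l=1}^\rho G_\delta(s_l)E_l(s,\delta).
\]
It remains to choose a subsequence along which the numbers $G_\delta(s_l)$ converge.
\end{proof}

Finally, for $1\leq\nu\leq n$, let
\[
\cL_{\nu,n}=\big\{\,[X\ \ I_\nu] : X\in\R^{\nu\times(n-\nu)}\big\}\subseteq\R^{\nu\times n}.
\]
We identify this set with $\R^{\nu(n-\nu)}$. Let $\pi$ denote the projection of $\R^n\times\cL_{\nu,n}$ onto $\R^n$, and also its differential. The following dimension count is the source of our sharp constants.

\begin{lemma}\label{lem:transversal}
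Let $\cF$ be an analytic foliation of codimension at most $n-\nu$ of an open set $U\subseteq\R^n\times\cL_{\nu,n}$. Then the points $\xi=(a,\ell)$ with $\ell\pi(T_\xi\cF)=\R^\nu$ form a dense open subset of $U$.
\end{lemma}

\begin{proof}
The condition is open. For density, take any small piece of a leaf. By the constant rank theorem, $\pi$ maps some open part of it submersively onto a submanifold $Y\subseteq\R^n$, say of codimension $k'$. Fix $a\in Y$ and put $W=T_aY$. The fiber over $a$ is a submanifold of $\{a\}\times\cL_{\nu,n}$ of dimension at least
\[
n+\nu(n-\nu)-(n-\nu)-(n-k')=(\nu-1)(n-\nu)+k'.
\]
At each of its points, $\pi(T_\xi\cF)=W$.

We have $\ell W\neq\R^\nu$ exactly when the row space of $\ell$ contains a line of $W^\perp$. This is impossible if $k'=0$. Otherwise, these lines form a family of dimension $k'-1$, and the $\nu$-dimensional subspaces through a given line form a family of dimension $(\nu-1)(n-\nu)$. A matrix in $\cL_{\nu,n}$ is determined by its row space. So the matrices with $\ell W\neq\R^\nu$ form a semi-algebraic set of dimension at most $(\nu-1)(n-\nu)+k'-1$. This set cannot contain the fiber.
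\end{proof}

\section{Main Results}\label{sec:3}

We number the functions so that $r=1$ gives the model of \cite{YJL}, and study
\begin{equation}\label{FP}
\inf_{x\in\R^n}\Big\{\sum_{i=1}^r\frac{f_{m+i}(x)}{-f_{m+r+i}(x)}\ :\ f_i(x)\leq0,\ i=1,\ldots,m\Big\}.\tag{$\mathrm{FP}_r$}
\end{equation}
Each $f_i$, $i\in I=\{1,\ldots,m+2r\}$, is given as in Definition~\ref{def:sa} by polynomials $h^i_j\in\R[x]_{2d}$, matrices $A^i_j,B^i_l$ and a set $\Omega_i$. Let $K$ be the feasible set, and put $g_i=-f_{m+r+i}$. We always assume that $f_{m+i}\geq0$ and $g_i>0$ on $K$ for $i=1,\ldots,r$.

\begin{definition}\label{def:param}
A set $\cC\subseteq\R^N$ is a \emph{$k$-parameter set} if
\begin{equation}\label{eq:param}
\cC=\big\{c\ :\ \exists\sigma\in\Pi'\ \ \exists u\ \ \forall\theta\in\Pi_\sigma\ \ \exists z,\quad \cA_{\sigma,\theta}(c,u,z)\succeq0\big\},
\end{equation}
where $u$ and $z$ are real vectors of fixed lengths, and
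\begin{itemize}
\item[(a)] $\Pi$ is a nonempty semi-algebraic set of pairs $(\sigma,\theta)$ with $\dim\Pi\leq k$, $\Pi'$ is its projection to the $\sigma$-space, and $\Pi_\sigma$ is its fiber over $\sigma$;
\item[(b)] $\cA_{\sigma,\theta}(c,u,z)$ is a symmetric matrix of fixed order that is affine in $(c,u,z)$, with coefficients that are semi-algebraic functions of $(\sigma,\theta)$.
\end{itemize}
A \emph{$k$-parameter SDP formulation} of a function $v\colon D\to\R$, $D\subseteq\R^N$, is a $k$-parameter set $\cC\subseteq\R^N\times\R$ such that
\[
v(c)=\sup\{\gamma:(c,\gamma)\in\cC\}\qquad\text{for all }c\in D.
\]
\end{definition}

For us, $v$ is the optimal value of \eqref{FP}, and $c$ lists coefficients of the numerator polynomials $h_0^{m+i}$. The other data are fixed, and the formulation may depend on them in any way.

\begin{remark}
The $0$-parameter sets are the finite unions of SDP representable sets. The definition covers every expression $\sup_\sigma\inf_\theta V_{\sigma,\theta}(c)$, where $V_{\sigma,\theta}(c)$ is the value of a maximization SDP problem that is semi-algebraic in $(\sigma,\theta)$ and has $c$ affinely in its right-hand side. A feasible minimization SDP problem with $c$ in its objective is brought to this form by Ramana's exact dual \cite{Ramana}.

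The parameter $\theta$ models a search over values of the denominators. The parameter $\sigma$ models a trial optimal value, as in Dinkelbach's method, or a multiplier that enters bilinearly. The variable $u$ couples the subproblems, as in adjustable robust optimization \cite{BGGN}. We require no bound on the size, no compactness, no strict feasibility and no attainment.

Some restrictions like those in (b) are needed for the count to make sense. With arbitrary dependence on $c$, one could write $\gamma\leq v(c)$. With arbitrary dependence on $\theta$, one real number could encode several.
\end{remark}

We first need an approximate Farkas lemma for the inner part of \eqref{eq:param}. It uses no constraint qualification, and its number of terms does not depend on the accuracy.

\begin{lemma}\label{lem:farkas}
Let $\cA_\theta(w,z)$, $\theta\in\Theta\neq\emptyset$, be symmetric $t\times t$ matrices that are affine in $(w,z)$ and have the constant $1$ as a diagonal block. Suppose that
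\[
\cK=\{w\in\R^q:\forall\theta\in\Theta\ \exists z,\ \cA_\theta(w,z)\succeq0\}
\]
is nonempty. Let $\varphi$ be affine and non-negative on $\cK$, and let $\eta>0$. Then there are $\theta_j\in\Theta$, affine functions $\varphi_j$ and matrices $R_j\in\R^{t\times t}$, $j=0,\ldots,q$, such that
\begin{itemize}
\item[(i)] $|\varphi(w)-\sum_j\varphi_j(w)|\leq\eta(1+\|w\|)$ for all $w\in\R^q$;
\item[(ii)] $\varphi_j(w)=\|\cA_{\theta_j}(w,z)^{1/2}R_j\|^2$ whenever $w\in\cK$ and $\cA_{\theta_j}(w,z)\succeq0$.
\end{itemize}
In particular, each $\varphi_j$ is non-negative on $\cK$.
\end{lemma}

\begin{proof}
Put $\cK_\theta=\{w\in\aff\cK:\exists z,\ \cA_\theta(w,z)\succeq0\}$, so that $\cK=\bigcap_\theta\cK_\theta$. A relative interior point $w_0$ of $\cK$ is a relative interior point of every $\cK_\theta$. If $w\in\bigcap_\theta\cl\cK_\theta$, the half-open segment $[w_0,w)$ therefore lies in $\cK$. Hence $\cl\cK=\bigcap_\theta\cl\cK_\theta$.

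Let $\mathcal P$ be the set of affine functions that are non-negative on at least one $\cK_\theta$. The inequalities given by $\mathcal P$ define $\cl\cK$. By Lemma~\ref{lem:sip} and Carath\'eodory's theorem, $\varphi$ is a limit of sums of $q+1$ elements of $\mathcal P$. This gives (i), with $\varphi_j\geq0$ on some $\cK_{\theta_j}$. Lemma~\ref{lem:sdp}, applied on the affine space of pairs $(w,z)$ with $w\in\aff\cK$, gives (ii).
\end{proof}

\subsection{Duality with $r-1$ parameters}
For $\theta\in\Theta=(0,\infty)^{r-1}\times\{1\}$, consider the SDP problem
\begin{align}
\sup_{\lambda^i_j,\,z^i_l}\quad&\sum_{i=1}^r\lambda_0^{m+r+i}/\theta_i\tag{$\widehat{\mathrm Q}_\theta$}\label{Q}\\
\text{s.t.}\quad&\sum_{i\in I}\Big(\lambda^i_0h^i_0+\sum_{j\geq1}\lambda^i_jh^i_j\Big)\in\Sigma_{n,2d},\notag\\
&\lambda^i_0A^i_0+\sum_{j\geq1}\lambda^i_jA^i_j+\sum_lz^i_lB^i_l\succeq0,\quad\lambda^i_0\geq0,\qquad i\in I,\notag\\
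&\lambda_0^{m+i}=\theta_i,\qquad i=1,\ldots,r.\notag
\end{align}
For $r=1$, this is the dual problem $(\widehat{\mathrm Q})$ of \cite{YJL}.

\begin{assumption}\label{slater}
There is $\hat x\in\R^n$ with $f_i(\hat x)<0$ for $i=1,\ldots,m$.
\end{assumption}

\begin{theorem}[\textbf{$r-1$ parameters suffice}]\label{thm:upper}
Under Assumption~\ref{slater}, we have $\inf\eqref{FP}\geq\gamma$ if and only if, for every $\theta\in\Theta$, the problem \eqref{Q} has a feasible point with objective value at least $\gamma$. Consequently, the optimal value of \eqref{FP}, as a function of the admissible polynomials $h_0^{m+1},\ldots,h_0^{m+r}$, has an $(r-1)$-parameter SDP formulation.
\end{theorem}

\begin{proof}
Suppose that the feasible points exist. Given $x\in K$, take the one for $\theta_i=g_r(x)/g_i(x)$. If $\lambda^i_0>0$, then $(\lambda^i_j/\lambda^i_0)_{j\geq1}\in\Omega_i$. If $\lambda^i_0=0$, then $(\lambda^i_j)_{j\geq1}$ is a recession direction of the compact set $\Omega_i$, so it is zero. In both cases, $\lambda^i_0h^i_0+\sum_{j\ge1}\lambda^i_jh^i_j\leq\lambda^i_0f_i$. Evaluating the SOS constraint at $x$ gives
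\[
0\leq\sum_{i=1}^r\big(\theta_if_{m+i}(x)-\lambda_0^{m+r+i}g_i(x)\big)
=g_r(x)\sum_{i=1}^r\Big(\frac{f_{m+i}(x)}{g_i(x)}-\frac{\lambda_0^{m+r+i}}{\theta_i}\Big).
\]
Hence $\inf\eqref{FP}\geq\gamma$.

For the converse we may take $\gamma=\inf\eqref{FP}\geq0$. Fix $\theta\in\Theta$ and put $f=\sum_i\theta_if_{m+i}$. On $K$ we have
\[
f=\sum_{i=1}^r\theta_ig_i\,\frac{f_{m+i}}{g_i}\geq\gamma\min_i\theta_ig_i .
\]
So the convex inequalities $f-\gamma\theta_ig_i<0$ $(i\le r)$ and $f_i<0$ $(i\leq m)$ have no common solution. By \cite[Theorem 21.1]{Rock}, a nontrivial non-negative combination of their left-hand sides is non-negative on $\R^n$. By Assumption~\ref{slater}, the multipliers $\mu_1,\ldots,\mu_r$ of the first group are not all zero. Normalize them to have sum one. We obtain numbers $\lambda^i_0\geq0$ with
\[
\sum_{i\in I}\lambda_0^if_i\geq0\ \text{ on }\R^n,\qquad\lambda_0^{m+i}=\theta_i,\qquad\lambda_0^{m+r+i}=\gamma\mu_i\theta_i .
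\]
The sets $\Omega_i$ are compact and convex. The minimax theorem \cite{Sion} therefore gives points $y^i\in\Omega_i$, independent of $x$, such that the SOS-convex polynomial $\sum_i\lambda^i_0(h^i_0+\sum_jy^i_jh^i_j)$ is non-negative. It is SOS by Lemma~\ref{lem:HN}. Put $\lambda^i_j=\lambda^i_0y^i_j$, and scale the auxiliary variables of $\Omega_i$ in the same way. This is a feasible point of \eqref{Q} with value $\gamma$.

Finally, for fixed $\theta$, all constraints are jointly affine in the polynomials $h_0^{m+i}$, in $\gamma$ and in the remaining unknowns, because $\lambda_0^{m+i}=\theta_i$. Also $\dim\Theta=r-1$.
\end{proof}

\subsection{An obstruction to formulations with few parameters}
The idea of rescaling a sum-of-squares certificate at a generic point is due to Scheiderer \cite{Sch18}; see also \cite{Fawzi}. With parameters, the certificate is a sum of squares of controlled functions only along the sets where the parameters are constant. We show that, if there are few parameters, these sets are large enough to force a contradiction.

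\begin{theorem}[\textbf{obstruction theorem}]\label{thm:obstruction}
Let $O\subseteq\R^n$ be nonempty, open and semi-algebraic. Let $F(c,x)$ be a continuous semi-algebraic function on $\R^N\times O$ that is affine in $c$. Let $\cC\subseteq\R^N$ be a $k$-parameter set with $F\geq0$ on $\cC\times O$. Let $p$ be a polynomial in $\nu\leq n$ variables that is not SOS.

Suppose that, for every $(a,\ell)\in O\times\cL_{\nu,n}$, there are $c_\eps\in\cC$ and $\kappa_\eps>0$, $0<\eps<1$, such that
\begin{equation}\label{eq:blowup}
\kappa_\eps F(c_\eps,a+\eps\zeta)\longrightarrow p(\ell\zeta)\qquad(\eps\to0),
\end{equation}
uniformly for $\zeta$ in bounded subsets of $\R^n$. Then $k\geq n-\nu+1$.
\end{theorem}

\begin{proof}
Assume that $k\leq n-\nu$. We will show that $p$ is SOS. Write $\cC$ as in \eqref{eq:param}, append the constant block $1$ to the LMI, and let $t$ be its order. For $\sigma\in\Pi'$, put
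\[
\cK_\sigma=\{w=(c,u)\in\R^q:\forall\theta\in\Pi_\sigma\ \exists z,\ \cA_{\sigma,\theta}(w,z)\succeq0\}.
\]
We write $\xi=(a,\ell)$ for points of $O\times\cL_{\nu,n}$.

\smallskip
\emph{Step 1: semi-algebraic test data.}
Call $(c,\kappa)\in\cC\times(0,\infty)$ \emph{$\eta$-good} for $(\xi,\eps)$ if
\[
|\kappa F(c,a+\eps\zeta)-p(\ell\zeta)|\leq\eta\qquad\text{whenever }\|\zeta\|\leq1/\eta\text{ and }a+\eps\zeta\in O.
\]
Let $E(\xi,\eps)$ be the infimum of those $\eta>0$ for which such a pair exists. This function is finite and semi-algebraic. By \eqref{eq:blowup}, it tends to $0$ with $\eps$ for each $\xi$. Select an $(E(\xi,\eps)+\eps)$-good pair semi-algebraically, together with witnesses $\sigma$ and $u$. We obtain semi-algebraic maps
\[
\kappa(\xi,\eps)>0,\qquad\sigma(\xi,\eps)\in\Pi',\qquad w(\xi,\eps)=(c(\xi,\eps),u(\xi,\eps))\in\cK_{\sigma(\xi,\eps)}
\]
that satisfy \eqref{eq:blowup} for every $\xi$. By Lemma~\ref{lem:puiseux}, there are a ball $U\subseteq O\times\cL_{\nu,n}$, an integer $N_0$ and $\eps_0>0$ with
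\begin{equation}\label{eq:growth}
\kappa(\xi,\eps)\,(1+\|w(\xi,\eps)\|)\leq\eps^{-N_0}\qquad\text{on }U\times(0,\eps_0).
\end{equation}

\smallskip
\emph{Step 2: certificates.}
For $\xi=(a,\ell)$, the affine function $(c,u)\mapsto F(c,a)$ is non-negative on $\cK_{\sigma(\xi,\eps)}$. Apply Lemma~\ref{lem:farkas} to it, with $\eta=\eps^{N_0+1}$. Conditions (i) and (ii) are first-order. So we can select
\[
\theta_j(\xi,\eps)\in\Pi_{\sigma(\xi,\eps)},\qquad\varphi_j(\xi,\eps;\,\cdot\,),\qquad R_j(\xi,\eps),\qquad j=0,\ldots,q,
\]
semi-algebraically. Use Lemma~\ref{lem:puiseux} again, and from now on put $\eps=\delta^e$. After shrinking, and after multiplication by a fixed power $\delta^{N_1}$, the maps $\sigma,\theta_j,R_j$ and the coefficients of $\varphi_j$ are analytic in $(\xi,\delta)$ across $\delta=0$.

\smallskip
\emph{Step 3: sets on which the parameters are constant.}
For fixed $\delta>0$, each of the maps $\delta^{N_1}\sigma$ and $\delta^{N_1}(\sigma,\theta_j)$ takes its values in a semi-algebraic set of dimension at most $k$. So its derivative in $\xi$ has rank at most $k$. Lemma~\ref{lem:foliation} gives foliations $\cF_\delta$ for the first map and $\cF^j_\delta$ for the others, all of codimension at most $k$. By Lemma~\ref{lem:transversal}, we can choose $\xi_0=(a_0,\ell_0)\in U$ with
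\begin{equation}\label{eq:onto}
\ell_0\pi(T_{\xi_0}\cF^j_0)=\R^\nu,\qquad j=0,\ldots,q.
\end{equation}

Let $\chi$ and $\chi_j$ be the corresponding leaf maps at $\xi_0$. The tangent spaces of $\cF^j_\delta$ lie in those of $\cF_\delta$ for $\delta>0$, and hence for all small $\delta$. Thus, near the origin,
\begin{equation}\label{eq:nested}
\chi_j(s,\delta)=\chi(\psi_j(s,\delta),\delta),
\end{equation}
where $\psi_j$ consists of certain coordinates of $\chi_j-\xi_0$. In particular, $\psi_j$ is analytic and $\psi_j(0,\delta)=0$. Put
\[
\Lambda=\ell_0\pi D_s\chi(0,0),\qquad\Psi_j=D_s\psi_j(0,0).
\]
By \eqref{eq:onto} and \eqref{eq:nested}, each linear map $\Lambda\Psi_j$ is onto $\R^\nu$. Hence so is $\Lambda$.

\smallskip
\emph{Step 4: a decomposition of $p$.}
Let $\kappa_\delta$, $\sigma_\delta$ and $w_\delta=(c_\delta,u_\delta)$ be the values of the maps of Step 1 at $(\xi_0,\eps)$. Define
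\[
G_{j,\delta}(s)=\kappa_\delta\,\varphi_j\big(\chi(\eps s,\delta),\eps;\,w_\delta\big).
\]
At the point $\chi(\eps s,\delta)$, the selected parameter $\sigma$ still equals $\sigma_\delta$. Since $w_\delta\in\cK_{\sigma_\delta}$, we have $G_{j,\delta}\geq0$. By Lemma~\ref{lem:farkas}(i) and \eqref{eq:growth},
\[
\Big|\sum_jG_{j,\delta}(s)-\kappa_\delta F\big(c_\delta,\pi\chi(\eps s,\delta)\big)\Big|\leq\eps .
\]
Moreover, $(\pi\chi(\eps s,\delta)-a_0)/\eps\to\pi D_s\chi(0,0)s$. So \eqref{eq:blowup} gives $\sum_jG_{j,\delta}(s)\to p(\Lambda s)$ for every $s$. In particular, each $G_{j,\delta}(s)$ stays bounded.

Apply Lemma~\ref{lem:limit}, taking for the $b_i$ the coefficients of $\delta^{N_1}\varphi_j(\chi(s,\delta),\delta^e;\,\cdot\,)$. Along a sequence $\delta\to0$, each $G_{j,\delta}$ converges uniformly on bounded sets to a polynomial $P_j\geq0$, and $\sum_jP_j=p\circ\Lambda$.

Since $0\leq P_j\leq p\circ\Lambda$, the polynomial $P_j$ is bounded on every translate of $\ker\Lambda$. It is therefore constant on each of them. Hence there are polynomials $p_j$ on $\R^\nu$ with
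\[
P_j=p_j\circ\Lambda,\qquad p=p_0+\cdots+p_q .
\]

\smallskip
\emph{Step 5: each $p_j$ is SOS.}
Fix $j$ and put $\theta_\delta=\theta_j(\xi_0,\eps)$. Since $w_\delta\in\cK_{\sigma_\delta}$, there is $z_\delta$ with
\[
Z_\delta:=\kappa_\delta\,\cA_{\sigma_\delta,\theta_\delta}(w_\delta,z_\delta)\succeq0 .
\]
Both $\sigma$ and $\theta_j$ are constant along $\chi_j(\cdot,\delta)$. So Lemma~\ref{lem:farkas}(ii) applies along this leaf with the same $z_\delta$. Together with \eqref{eq:nested}, it gives
\[
G_{j,\delta}\big(\psi_j(\eps s,\delta)/\eps\big)=\big\|Z_\delta^{1/2}R_j\big(\chi_j(\eps s,\delta),\eps\big)\big\|^2 .
\]
The left-hand side tends to $p_j(\Lambda\Psi_js)$. Hence the $t^2$ entries of the matrix on the right stay bounded for each $s$. Apply Lemma~\ref{lem:limit} to them, taking for the $b_i$ the entries of $\delta^{N_1}R_j(\chi_j(s,\delta),\delta^e)$. Along a subsequence, they converge to polynomials.

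Thus $p_j\circ\Lambda\Psi_j$ is SOS. Composing with a linear right inverse of $\Lambda\Psi_j$ shows that $p_j$ is SOS. Therefore $p$ is SOS, a contradiction.
\end{proof}

The first application needs no further construction.

\begin{theorem}[\textbf{non-negative polynomials}]\label{thm:cone}
Let $n\geq2$. The least $k$ for which $P_{n,2d}$ is a $k$-parameter set is $n-2$ if $d=2$, and $n-1$ if $d\geq3$.
\end{theorem}

\begin{proof}
Put $\nu=3$ if $d=2$, and $\nu=2$ if $d\geq3$. By Hilbert's theorem, $h\in P_{n,2d}$ if and only if $h(\theta,\cdot)\in\Sigma_{\nu-1,2d}$ for all $\theta\in\R^{n-\nu+1}$. This gives the upper bound, and settles the case $(n,d)=(2,2)$.

In the other cases $\nu\leq n$, and Hilbert's theorem provides $p\in P_{\nu,2d}\setminus\Sigma_{\nu,2d}$. Apply Theorem~\ref{thm:obstruction} with $O=\R^n$, $F(h,x)=h(x)$, $\kappa_\eps=1$ and the polynomials $p(\ell(x-a)/\eps)$.
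\end{proof}

\subsection{Sums of ratios that need $r-1$ parameters}
Let $r\geq2$. Suppose that $v\colon D\to\R$ has a $k$-parameter SDP formulation $\cC$, and that $D$ is SDP representable. Adding the constraint $c\in D$ and allowing $\gamma$ to decrease introduces no parameter. So we may assume that
\begin{equation}\label{eq:sandwich}
\{(c,\gamma):c\in D,\ \gamma<v(c)\}\ \subseteq\ \cC\ \subseteq\ \{(c,\gamma):c\in D,\ \gamma\leq v(c)\}.
\end{equation}

Our first family has linear numerators and denominators. Let $x=(x_1,\ldots,x_r)$, and let $e_1,\ldots,e_r$ be the unit multi-indices. The decision variables are $y_\alpha$, $1\leq|\alpha|\leq8$, and we put $y_0=1$. Let $Y$ be the box defined by $1\leq y_\alpha\leq256$, and let
\[
K_r=\{y\in Y:\mathrm M_4(y)\succeq0\}.
\]
The matrix constraint says that
\[
\sup\{-\tr(Z\,\mathrm M_4(y)):Z\succeq0,\ \tr Z=1\}\leq0,
\]
so it is SOS-convex semi-algebraic. The moments of the uniform distribution on $[1,2]^r$ satisfy Assumption~\ref{slater}. Let $D_1$ be the polyhedron of all $h\in\R[x]_8$ with $L_y(h)\geq0$ for every $y\in Y$. For $h\in D_1$, put
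\begin{equation}\label{eq:v1}
v_1(h)=\min_{y\in K_r}\Big\{L_y(h)+\sum_{i=1}^{r-1}\frac{y_{2e_i}}{y_{e_i}}\Big\}.
\end{equation}
This is an instance of \eqref{FP}, in which the affine function $L_y(h)$ has denominator $1$.

\begin{theorem}[\textbf{linear ratios}]\label{thm:linear}
For every $r\geq2$, the function $v_1$ has a $k$-parameter SDP formulation if and only if $k\geq r-1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, let $\cC$ satisfy \eqref{eq:sandwich}. On $O=(1,2)^r$, put
\[
F((h,\gamma),x)=h(x)+\sum_{i<r}x_i-\gamma .
\]
For $x\in O$, the point $y_\alpha=x^\alpha$ lies in $K_r$. Hence $F\geq0$ on $\cC\times O$.

The function
\[
V(y)=\sum_{i<r}\frac{y_{2e_i}-y_{e_i}^2}{y_{e_i}}
\]
is non-negative on $K_r$. We claim that
\begin{equation}\label{eq:claim}
y\in K_r,\quad V(y)=0,\quad Q\in P_{r,6}\qquad\Longrightarrow\qquad L_y(Q)\geq0 .
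\end{equation}
Indeed, put $b_i=y_{e_i}$. Then $L_y((x_i-b_i)^2)=0$ for $i<r$. Since $\mathrm M_4(y)\succeq0$, the Cauchy--Schwarz inequality gives $L_y((x_i-b_i)g)=0$ for $\deg g\leq4$. In particular, $L_y((x_i-b_i)^2x_l^2)=0$ for every $l$. A second use of that inequality gives $L_y((x_i-b_i)g)=0$ for $\deg g\leq5$. Therefore
\[
L_y(Q)=L_y\big(Q(b_1,\ldots,b_{r-1},x_r)\big).
\]
The polynomial on the right is non-negative and univariate, so it is SOS. This proves \eqref{eq:claim}.

Now fix $p\in P_{2,6}\setminus\Sigma_{2,6}$. Given $(a,\ell)\in O\times\cL_{2,r}$ and $\eps>0$, put $Q(x)=p(\ell(x-a)/\eps)$. By \eqref{eq:claim}, $V$ is positive on the compact set $\{y\in K_r:L_y(Q)+\eps\leq0\}$. So there is $\kappa>0$ with
\begin{equation}\label{eq:penalty}
L_y(Q)+\eps+\kappa V(y)>0\qquad\text{for all }y\in K_r .
\end{equation}
Put $h=(Q+\eps)/\kappa-\sum_{i<r}x_i+\gamma$, with $\gamma$ so large that $h\in D_1$. By \eqref{eq:penalty}, $v_1(h)>\gamma$, and so $(h,\gamma)\in\cC$. Moreover,
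\[
\kappa F((h,\gamma),a+\eps\zeta)=p(\ell\zeta)+\eps .
\]
Theorem~\ref{thm:obstruction}, with $n=r$ and $\nu=2$, gives $k\geq r-1$.
\end{proof}

The second family has only $r$ variables and only box constraints. Let $D_2$ be the cone of non-negative SOS-convex polynomials of degree at most eight in $r$ variables. It is SDP representable by Lemma~\ref{lem:HN}. For $h\in D_2$, put
\begin{equation}\label{eq:v2}
v_2(h)=\min_{x\in[1,2]^r}\Big\{h(x)+\sum_{i=1}^{r-1}\frac{x_i-1}{x_i}\Big\}.
\end{equation}

\begin{theorem}[\textbf{polynomial data on a box}]\label{thm:box}
For every $r\geq2$, the function $v_2$ has a $k$-parameter SDP formulation if and only if $k\geq r-1$.
\end{theorem}

\begin{proof}
Sufficiency again follows from Theorem~\ref{thm:upper}. Let $\cC$ satisfy \eqref{eq:sandwich}, and put
\[
F((h,\gamma),x)=h(x)+\sum_{i<r}\frac{x_i-1}{x_i}-\gamma .
\]
Then $F\geq0$ on $\cC\times O$, where $O=(1,2)^r$. Take $p$ and $M$ from Lemma~\ref{lem:poly}, and fix $(a,\ell)\in O\times\cL_{2,r}$.

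Let $T$ be the first-order Taylor polynomial of $\sum_{i<r}(x_i-1)/x_i$ at $a$. For $x=a+\eps\zeta$ in the box, we have the identity
\begin{equation}\label{eq:taylor}
\sum_{i<r}\frac{x_i-1}{x_i}=T(x)-\eps^2\sum_{i<r}\frac{\zeta_i^2}{a_i^3}+\eps^3\sum_{i<r}\frac{\zeta_i^3}{a_i^3x_i}.
\end{equation}
The first row $\ell_1$ of $\ell$ has last entry zero. So there is $\mu>0$ for which the quadratic form $\mu\sum_{i<r}\zeta_i^2/a_i^3-M(\ell_1\zeta)^2$ is positive semidefinite. By Lemma~\ref{lem:poly}, the polynomial
\[
H_\eps(\zeta)=p(\ell\zeta)+\mu\sum_{i<r}\frac{\zeta_i^2}{a_i^3}+\mu\eps\sum_{i<r}(1+\zeta_i^4)
\]
is then SOS-convex. Put $\kappa=\mu/\eps^2$ and
\[
h(x)=\kappa^{-1}H_\eps\big((x-a)/\eps\big)-T(x)+\gamma .
\]
Since $p\geq0$ and $T$ does not involve $x_r$, this polynomial is bounded below. Choose $\gamma$ so large that $h\in D_2$. By \eqref{eq:taylor},
\[
\kappa F((h,\gamma),a+\eps\zeta)=p(\ell\zeta)+\mu\eps\sum_{i<r}\Big(1+\zeta_i^4+\frac{\zeta_i^3}{a_i^3x_i}\Big).
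\]
On $[1,2]^r$ we have $a_i^3x_i\geq1$, and $|\zeta_i|^3<1+\zeta_i^4$. So the right-hand side is positive there. Hence $v_2(h)>\gamma$ and $(h,\gamma)\in\cC$. The same formula gives \eqref{eq:blowup}. Theorem~\ref{thm:obstruction}, with $n=r$ and $\nu=2$, gives $k\geq r-1$.
\end{proof}

\begin{remark}
Among problems with polynomial data on a box, the number of variables in Theorem~\ref{thm:box} is the least possible. In $n$ variables, take $\theta=(x_1,\ldots,x_{n-1})$ and clear the denominators. What remains is non-negativity of a univariate polynomial on an interval. This is an SDP representable condition, affine in the numerators and in $\gamma$. So $n-1$ parameters always suffice.
\end{remark}

It follows that additional variables, higher degrees and Lagrangian decomposition cannot make up for one missing ratio.

\begin{corollary}\label{cor:fewer}
Let $r\geq2$, and let $v$ be $v_1$ or $v_2$. There is no identity
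\[
v(h)=\sup\Big\{V_0(h,u)+\sum_{j=1}^JV_j(h,u)\ :\ (h,u)\in S\Big\}
\]
on the domain of $v$ with the following properties. The set $S$ is SDP representable, and $V_0$ is affine. For $(h,u)\in S$ and $j\geq1$, $V_j(h,u)$ is the optimal value of a problem $(\mathrm{FP}_{r_j})$ with $r_j<r$ that satisfies Assumption~\ref{slater}. In this problem, only the numerator polynomials $h_0^{m+i}$ depend on $(h,u)$, and they do so affinely.
\end{corollary}

\begin{proof}
Introduce variables $\gamma_j$ with $\gamma\leq V_0(h,u)+\sum_j\gamma_j$. Express each condition $V_j(h,u)\geq\gamma_j$ by Theorem~\ref{thm:upper}. Let $\theta$ range over the disjoint union of the $J$ parameter sets, which has dimension at most $r-2$. This gives an $(r-2)$-parameter SDP formulation of $v$, contrary to Theorem~\ref{thm:linear} or Theorem~\ref{thm:box}.
\end{proof}

\subsection{Illustrative examples}
We spell out the first case beyond \cite{YJL}, namely $r=2$.

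\begin{example}
For $h\in D_2$, consider
\[
v_2(h)=\min_{x\in[1,2]^2}\Big\{h(x_1,x_2)+\frac{x_1-1}{x_1}\Big\}.
\]
Each of the two terms alone is covered by \cite{YJL}. The second term is concave, so it is the minimum of its tangents. Hence
\[
v_2(h)=\min_{\theta\in[1,2]}\ \min_{x\in[1,2]^2}\Big\{h(x_1,x_2)+1-\frac2\theta+\frac{x_1}{\theta^2}\Big\}.
\]
The inner problem is SOS-convex, and its value is given by one SDP problem. Theorem~\ref{thm:box} says that the parameter cannot be removed. In particular, $v_2$ is neither the minimum nor the maximum of finitely many functions that have parameter-free SDP formulations.
\end{example}

\begin{example}
The convex envelope of $y_1/y_2$ over a rectangle in the positive quadrant is SDP representable \cite{TS}. This fails over spectrahedra. Take $K_2\subseteq\R^{44}$ as above, and let
\[
\mathcal E=\operatorname{conv}\{(y,s):y\in K_2,\ s\geq y_{20}/y_{10}\}.
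\]
Suppose that $\mathcal E$ is SDP representable. Then so is the cone of affine functions that are non-negative on it \cite[Corollary 1.9]{Sch21}. Hence
\[
\{(h,\gamma):L_y(h)+s\geq\gamma\ \text{ for all }(y,s)\in\mathcal E\}
\]
is a $0$-parameter SDP formulation of $v_1$, contrary to Theorem~\ref{thm:linear}. Here the ratio and the feasible set are both fixed. The conclusion therefore involves no assumption on how a representation of $\mathcal E$ depends on them.
\end{example}

\section{Conclusions}\label{sec:4}

For sums of $r$ SOS-convex semi-algebraic ratios under the Slater condition, the worst-case number of parameters in an exact SDP formulation, in the sense of Definition~\ref{def:param}, is $r-1$. The parameter-free formulation of Yang, Jiao and Lee is the case $r=1$. The same obstruction determines the number of parameters needed for the cones $P_{n,2d}$.

The lower bounds do not apply to SDP problems built from the numerators by a nonlinear rule, or to adaptive sequences of SDP problems. We do not know whether the degree eight in Theorem~\ref{thm:box} can be lowered.

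\end{document}
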